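# What does attending by position cost an in-context learner? Tight bounds with linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can be programmed by hand to run gradient descent and ridge regression on the examples in their prompt. In the programs of Akyürek et al. (2023), every attention pattern is fixed before the prompt is seen. We determine what this restriction costs a model of depth $L$ and hidden size $H$ on $d$-dimensional regression. First, with a context of length proportional to $d$, every such causal model has excess risk at least of order $d/(LH)$ until $LH$ approaches $d^2$, up to a factor for numerical precision. A matching construction exists. At hidden size $O(d)$ the error therefore falls like $1/L$, whereas attention to content makes it fall exponentially. Second, reproducing ridge regression to arbitrary accuracy requires $LH=\Omega(d^2)$, even with arbitrary real weights, and $d^{2+o(1)}$ suffices at every context length. Third, this quadratic cost comes from the causal mask. If attention is bidirectional within chunks of $d^a$ examples, the optimal product is $d^{\omega(a)-a+o(1)}$, where $\omega(a)$ is the exponent of multiplying a $d\times d$ matrix by a $d\times d^a$ matrix.

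## 1 Introduction

A transformer trained on sequences of input–label pairs can learn to fit a new linear function from its prompt (Garg et al., 2022). Akyürek et al. (2023) showed how the architecture could do this. They reduced gradient descent and the Sherman–Morrison update to one read–arithmetic–write operator, `RAW`, and implemented it with a transformer layer. Their ridge regression program takes $O(n)$ layers and $O(d^2)$ hidden units for $n$ examples. They also observed that trained models seem to need far fewer hidden units.

The `RAW` operator reads from a set of timesteps chosen by the programmer. What a token contains never affects where it looks. We call such attention **positional**. Is the cost of these programs an accident of how they were written, or must every learner with positional attention pay it?

In Section 3, we ask how well a positional transformer can predict. Its best excess risk follows a power law, $d/(LH)$. No arrangement of `RAW` operations with hidden size $O(d)$ can therefore inherit the geometric convergence of batch gradient descent. The obstacle is the newest examples. Their effect on the prediction depends on a $d\times d$ matrix determined by the older examples, and the few tokens that see them cannot fetch enough of that matrix.

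In Section 4, we ask how large the model must be to match ridge regression exactly. The answer is $LH=d^{2+o(1)}$, which improves the $O(nd^2)$ of the original program and is optimal. We then relax the mask and find that the optimal size traces out the exponents of rectangular matrix multiplication.

## 2 Preliminaries

Later constructions run gradient descent at hidden size $O(d)$ by using attention scores that depend on the data (von Oswald et al., 2023; Bai et al., 2023). Ding et al. (2024) show that a causal mask harms one such construction. Data-independent mixing has been studied for simulating parallel algorithms (Back de Luca et al., 2025), for associative recall (Arora et al., 2024), and for high-precision least squares (Liu et al., 2025). We know of no earlier tight bound for regression with it.

Memory lower bounds for streaming regression (Sharan et al., 2019; Dagan et al., 2019; OpenAI, 2026a) do not answer our question, because a positional transformer retains the whole prompt. Our first lower bound uses a communication argument, as Sanford et al. (2023) do for other tasks. The underlying communication problem is related to sketching quadratic forms (Andoni et al., 2016). Our second lower bound follows Baur and Strassen (1983) and Schönhage (1981). Saha et al. (2026) used those tools to bound the cost of *evaluating* a transformer. We use them to bound the size that a transformer needs.

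### 2.1 Positional transformers

The tokens $x_1,y_1,\dots,x_n,y_n,x_{n+1}$ are embedded linearly and added to arbitrary position embeddings. A layer computes

$$z_i=h_i+W^F\Big[\sum_j\alpha^{(s)}_{ij}W^V_sh_j\Big]_{s},\qquad h_i'=z_i+W_1\,\mathrm{GeLU}\big(W_2\,\mathrm{LN}(z_i)\big).\tag{1}$$

Here $s$ ranges over heads, LN is layer normalization, and biases are allowed. The **hidden size** $H$ bounds the dimension of $h_i$, the number of GeLU units, and the total dimension of the heads. A linear readout at the token $x_{i+1}$ gives the prediction $T_i$.

The model is **positional** if the weights $\alpha^{(s)}_{ij}$ do not depend on the prompt. It is **causal** if they vanish for $j>i$. Our constructions obtain these weights from a softmax over position embeddings. Our lower bounds allow arbitrary real weights, so they also cover convolutions.

The model has **precision** $p$ if attention weights and entries of value vectors are rounded to multiples of $2^{-p}$ in $[-2^p,2^p]$. All other operations may be exact.

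### 2.2 Linear regression

Let $w\sim\mathcal N(0,I_d)$, $x_i\sim\mathcal N(0,I_d/d)$ and $\epsilon_i\sim\mathcal N(0,1)$ be independent, and let $y_i=w^\top x_i+\sigma\epsilon_i$. Write $X_i$ for the matrix whose rows are the first $i$ inputs, and $Y_i$ for their labels. With $\lambda=\sigma^2$, the posterior of $w$ is $\mathcal N(w_i,\Sigma_i)$, where

$$w_i=(X_i^\top X_i+\lambda I)^{-1}X_i^\top Y_i,\qquad \Sigma_i=\lambda(X_i^\top X_i+\lambda I)^{-1}.$$

For $\sigma=0$, these become the minimum-norm least-squares solution and the projection onto $\ker X_i$. For $t\le i$, the matrix $\Sigma_t-\Sigma_i$ has rank at most $i-t$ and eigenvalues in $[0,1]$. Hence

$$\mathbb E\|w_i-w_t\|^2=\mathbb E\operatorname{tr}(\Sigma_t-\Sigma_i)\le i-t.\tag{2}$$

We use the squared prediction difference of Akyürek et al.,

$$\mathrm{SPD}_i=\mathbb E\,(T_i-x_{i+1}^\top w_i)^2 .$$

For a causal model this equals the excess over the Bayes risk.

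## 3 How well can a positional transformer predict?

In this section models are causal and $n=\lfloor\gamma d\rfloor$. We fix $\gamma>0$ and $\sigma\ge0$, with $\sigma>0$ or $\gamma<1$. This covers noisy regression and noiseless underdetermined regression. The positive constants $c,C$ depend only on $\gamma$ and $\sigma$, and $d$ is sufficiently large. Proofs are in the appendices.

### 3.1 Preliminaries

We write constructions in a parallel form of `RAW`. **Position** $i$ consists of the tokens $y_i$ and $x_{i+1}$. Its registers initially hold the example $(x_i,y_i)$, the query $x_{i+1}$, and any desired constants depending on $i$. A **program** with $H$ registers is a sequence of rounds, each with two parts.

- **Read.** Each read has fixed integer labels $\mathrm{key}(j)$ and $\mathrm{query}(i)$. Position $i$ receives the average of specified registers over the visible positions $j$ with $\mathrm{key}(j)=\mathrm{query}(i)$. The reads in a round have total width at most $H$. Labels are stored as constants and count toward the registers.
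- **Compute.** Each position replaces its registers by an affine function of them, of what it read, and of at most $H$ products of pairs of such affine functions. The map is the same at all positions and leaves the constants unchanged.

An empty read is simulated by multiplying an arbitrary read by a stored zero.

**Lemma 1.** *Suppose a program has $L$ rounds and $H$ registers, and outputs a quotient $u/v$ of two registers. Fix $\Lambda>0$ and a compact set of prompts on which $v>0$. Positional transformers of depth $L+O(1)$ and hidden size $O(H)$ can reproduce every round, and the output clipped to $[-\Lambda,\Lambda]$, to any accuracy on this set. Their outputs are bounded by $\Lambda+1$ on all prompts.*

### 3.2 A power law for the excess risk

**Theorem 1.** *Every causal positional transformer with precision $p\ge\log_2d$ and $LHp\le cd^2$ satisfies*

$$\mathrm{SPD}_n\ \ge\ c\,\min\Big\{1,\ \frac{d}{LHp}\Big\}.$$

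To match this bound, we run gradient descent on slightly outdated prefixes. A block of consecutive positions shares the work of one gradient step and passes the result forward. Early steps can use large blocks, because later steps contract the error that the delay causes.

**Theorem 2.** *If $H\ge Cd$ and $LH\le d^2$, there is a causal positional transformer of depth $L$, hidden size $H$ and precision $O(\log d)$ such that, for every $i\le n$,*

$$\mathrm{SPD}_i\ \le\ C\Big(\frac{d}{LH}+e^{-cL}\Big).$$

**Discussion.** When $H=\Theta(d)$, or when $L\ge C\log d$, the two bounds differ only by the factor $p=O(\log d)$. At $H=\Theta(d)$, excess risk $\varepsilon\ge C/d$ thus takes about $1/\varepsilon$ layers.

Attention to content needs only $O(\log(1/\varepsilon))$ layers (cf. Bai et al., 2023). A softmax head with query $\delta u$, and with keys and values $x_1,\dots,x_i$, returns

$$\bar x+\delta\,(X_i^\top X_i/i-\bar x\bar x^\top)u+O(\delta^2).$$

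Each token can therefore request the one matrix–vector product that its next gradient step needs. A positional head has to send its information without knowing $u$.

## 4 How large must it be to match ridge regression exactly?

We now take $\sigma>0$, allow any $n\ge d$, and drop the precision limit. We say that size $(L,H)$ **implements** ridge regression if $\inf\sum_{i=1}^n\mathrm{SPD}_i=0$, where the infimum is over positional transformers of that size. This is the sense in which GeLU units implement multiplication: accuracy improves by changing the weights alone.

To isolate the role of the mask, divide positions $1,\dots,n$ into consecutive **chunks** of size $\Delta$. A token may attend to its own chunk and to all earlier tokens. The case $\Delta=1$ contains the causal models, and $\Delta=n$ removes the mask. For $\Delta>1$ some future labels are visible, but the task is still to output the ridge prediction for each prefix.

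Let $\langle q,q,k\rangle$ be the trilinear form $\operatorname{tr}(C^\top AB)$, with $A$ of size $q\times q$ and $B,C$ of size $q\times k$. The **border rank** $\underline R$ of a trilinear form is the least $r$ such that the form is a limit of sums of $r$ rank-one forms. For $0\le a\le1$, let $\omega(a)$ be the exponent of multiplying $d\times d$ by $d\times d^a$ matrices, and put $\omega=\omega(1)$. We use three standard facts (Schönhage, 1981; Lotti and Romani, 1983; Bürgisser et al., 1997).

- The function $\omega(a)$ is nondecreasing and 1-Lipschitz, with $\omega(0)=2$. It is the same over $\mathbb R$ and $\mathbb C$, and for every ordering of the three dimensions. Circuits of logarithmic depth come arbitrarily close to it.
- For $1\le k\le q$, we have $\underline R\langle q,q,k\rangle\ge q^{\omega(\log_qk)}$.
- The direct sum of $N$ copies of $\langle q,q,q\rangle$ has border rank at least $Nq^\omega$.

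### 4.1 A lower bound for arbitrary real weights

**Theorem 3.** *Let $d\ge10$ and $q=\lfloor d/5\rfloor$. Suppose size $(L,H)$ implements ridge regression with chunk size $\Delta$. Then, for an absolute constant $c>0$,*

$$LH\ge c\,d^{\omega-1},\qquad\text{and}\qquad LH\ge c\,\frac{\underline R\langle q,q,\Delta\rangle}{\Delta}\quad\text{if }\Delta\le q.$$

*In particular, causal models need $LH=\Omega(d^2)$.*

### 4.2 A matching program

**Theorem 4.** *Fix $a\in[0,1]$ and $\varepsilon>0$. Let $\Delta$ be a power of two dividing $n$, with $\min\{\Delta,d\}=d^{a+o(1)}$. For large $d$, ridge regression is implemented with chunk size $\Delta$ at*

$$L=(\log d)^{O(1)},\qquad H\le d^{\omega(a)-a+\varepsilon}.$$

*Neither bound depends on $n$. For $\Delta=1$ the model is causal.*

Together, Theorems 3 and 4 determine the optimal size:

$$\min LH=d^{\,\omega(a)-a+o(1)}.$$

**Discussion.** It is known that $\omega(a)=2$ for $a\le0.321$ and that $\omega<2.372$ (Vassilevska Williams et al., 2024). A recent preprint gives $\omega\le9/4$ (OpenAI, 2026b). The optimal exponent is therefore exactly $2-a$ for small chunks. Removing the mask saves a polynomial factor, although the function being computed is causal. Without a mask, $LH=d^{1+o(1)}$ is possible if and only if $\omega=2$.

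The proof of Theorem 3 also applies to ordinary arithmetic circuits. It shows that the $n$ predictions of recursive least squares need $\Omega(nd^{\omega-1})$ operations. It applies as well to two steps of batch gradient descent from zero. One step needs only $LH=O(d)$, since it is an average of the vectors $y_jx_j$.

## 5 Conclusion

The quadratic cost in the hand-written ridge regression program is unavoidable for causal models with fixed attention patterns. Below that cost, their excess risk decays only as $d/(LH)$. A causal model that does substantially better at the same precision must be using the data to decide where to attend.

A factor of $p$ separates Theorems 1 and 2, and the program of Theorem 4 makes no attempt at numerical stability. Our results concern large $d$, so they do not settle how the small models trained by Akyürek et al. work.

## A Theorem 1

Let $1\le k\le n/2$ and $m=n-k$. Write $D$ for the first $m$ examples and $(X,Y)$ for the last $k$.

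**What the last tokens receive.** Consider the last $2k+1$ tokens. Split each of their attention sums into a part over the first $2m$ tokens and a remainder. Let $M$ list all the first parts, over all layers and heads.

Because the model is causal and positional, $M$ is a function of $D$. It has at most $(2k+1)LH$ entries, each with at most $4n2^{4p}+1$ possible values. So $M$ takes at most $e^b$ values, where $b\le CkLHp$. By induction on layers, $T_n$ is a function of $(M,X,Y,x_{n+1})$.

**A hidden rotation.** Generate the old examples in two steps. First draw $(w,D_0)$ from the model. Let $P$ project onto the orthogonal complement of $w$ and $w_m(D_0)$, which has dimension $d-2$ almost surely. Then draw a uniform rotation $O$ of this complement, extended by the identity. Obtain $D$ by applying $O$ to every input in $D_0$.

The pair $(w,D)$ has the correct law. Indeed, the model is invariant under simultaneous rotations and $w_m$ is equivariant, so the conditional law given $(w,w_m)$ is invariant under rotations fixing both vectors. Moreover,

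$$w_m(D)=w_m(D_0),\qquad \Sigma:=\Sigma_m(D)=O\,\Sigma_m(D_0)\,O^\top.$$

Let $\mathcal F$ be generated by $(w,D_0,M,X,Y)$. The query is independent of all these variables and of $w_n$, so

$$\mathrm{SPD}_n\ge\frac1d\,\mathbb E\big\|w_n-\mathbb E[w_n\mid\mathcal F]\big\|^2.\tag{3}$$

**Linearizing the update.** Put

$$r=Y-Xw_m,\qquad\Gamma=X\Sigma X^\top+\sigma^2I,\qquad\kappa=\sigma^2+\operatorname{tr}\Sigma/d.$$

Then $\kappa_0\le\kappa\le1+\sigma^2$, where $\kappa_0=\sigma^2+(1-\gamma)_+>0$. Gaussian conditioning gives

$$w_n=w_m+\Sigma X^\top\Gamma^{-1}r,$$

and $r\sim\mathcal N(0,\Gamma)$ given $(D,X)$. Let $v=X^\top r/\kappa$ and $N=\Gamma^{-1}-I/\kappa$. Since $X\Sigma^2X^\top\preceq\Gamma$,

$$\begin{aligned}\mathbb E\|w_n-w_m-\Sigma v\|^2&=\mathbb E\operatorname{tr}(X\Sigma^2X^\top N\Gamma N)\le\mathbb E\|I-\Gamma/\kappa\|_F^2\\&=\mathbb E\,\frac{(k^2+k)\operatorname{tr}\Sigma^2}{d^2\kappa^2}\le\frac{2k^2}{d\kappa_0}.\end{aligned}\tag{4}$$

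Both $w_m$ and $v$ are $\mathcal F$-measurable. It remains to show that $\Sigma v$ is hard to predict.

Let $\bar\Sigma=\mathbb E[\Sigma\mid w,D_0,M]$. The new inputs and noise are independent of $(w,D_0,O)$, so $\bar\Sigma=\mathbb E[\Sigma\mid\mathcal F]$. The residual $r=X(w-w_m)+\sigma\epsilon$ does not involve $XP$. Conditionally on $(w,D_0,O,X(I-P),\epsilon)$, the vector $(I-P)v$ is therefore fixed, and $Pv$ is centered Gaussian with covariance $\|r\|^2P/(d\kappa^2)$. Thus

$$\mathbb E\|(\Sigma-\bar\Sigma)v\|^2\ge\mathbb E\Big[\frac{\|r\|^2}{d\kappa^2}\,\|P(\Sigma-\bar\Sigma)P\|_F^2\Big].\tag{5}$$

**The message reveals little about the covariance.** Condition on $(w,D_0)$. Choose $t\in[0,1]$ so that $S=P(\Sigma-tI)P$ has trace zero. Then $S=OS_0O^\top$ for a fixed $S_0$, with $\|S_0\|_{\rm op}\le1$ and $\mathbb ES=0$.

For $\|A\|_F=1$, the function $O\mapsto\langle A,S\rangle$ is 2-Lipschitz in Frobenius norm. Concentration on the special orthogonal group (Meckes, 2019, Chapter 5) gives

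$$\mathbb E\,e^{s\langle A,S\rangle}\le e^{Cs^2/d}\quad\text{for all real }s.$$

Suppose the event $M=\mu$ has probability $\pi_\mu$, and let $\bar S_\mu$ be the mean of $S$ on it. Take $A$ in the direction of $\bar S_\mu$. Jensen's inequality gives

$$s\|\bar S_\mu\|_F\le\log(1/\pi_\mu)+Cs^2/d.$$

Optimizing $s$ and averaging over $\mu$ yields $\sum_\mu\pi_\mu\|\bar S_\mu\|_F^2\le Cb/d$.

Define $V(\Sigma)=\min_{t'}\|\Sigma-t'I\|_F^2$. Deleting two rows and two columns from a matrix of norm at most one lowers its squared Frobenius norm by at most 4. Hence $\|S\|_F^2\ge V(\Sigma)-4$, and

$$\mathbb E\big[\|P(\Sigma-\bar\Sigma)P\|_F^2\,\big|\,w,D_0\big]\ge\big(V(\Sigma)-4-Cb/d\big)_+ .$$

The residual $r$ is independent of $O$ given $(w,D_0)$. Also, $\kappa$ and $V(\Sigma)$ depend only on $D_0$, and $\mathbb E[\|r\|^2\mid D_0]=k\kappa$. So the right side of (5) is at least

$$\frac{k}{d(1+\sigma^2)}\,\mathbb E\big(V(\Sigma)-4-Cb/d\big)_+.\tag{6}$$

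**Choosing the window.** The ratio $V(\Sigma_n)/d$ is the empirical variance of the eigenvalues of $\Sigma_n$. It converges in probability to a positive constant. For $\sigma=0$ this constant is $\gamma(1-\gamma)$, and for $\sigma>0$ the claim follows from the Marchenko–Pastur law. Since $\|\Sigma-\Sigma_n\|_F\le\sqrt k$, we also have $\sqrt{V(\Sigma)}\ge\sqrt{V(\Sigma_n)}-\sqrt k$.

It follows that (6) is at least $c_1k$ whenever $k/d$ and $b/d^2$ are below a small constant. Take

$$k=\big\lfloor c_2\min\{d,\ d^2/(LHp)\}\big\rfloor$$

with $c_2$ small. The hypothesis makes $k\ge1$. By (3), (4) and the triangle inequality in $L^2$,

$$\sqrt{d\cdot\mathrm{SPD}_n}\ \ge\ \sqrt{c_1k}-\sqrt{2k^2/(d\kappa_0)}\ \ge\ \tfrac12\sqrt{c_1k}.\qquad\square$$

## B Theorem 2

Let $J=\lfloor L/C_1\rfloor$ and $h=\lfloor H/(C_1d)\rfloor\ge1$, for a large constant $C_1$. Then $hJ\le d$. If $J=0$, the zero predictor satisfies the bound, so assume $J\ge1$. Define the gradient step on prefix $t$ by

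$$G_t(u)=u+\eta\big(X_t^\top(Y_t-X_tu)-\lambda u\big).$$

**The program.** Position $i$ starts with $u_{J+1}(i)=0$. We run stages $j=J,\dots,1$, with $u_j(0)=0$ throughout. Set

$$L_j=\lceil J/j^2\rceil,\qquad g=g_j=\lceil n/(hL_j)\rceil.$$

Stage $j$ divides the positions into blocks $(t,t+g]$, where $g$ divides $t$, and does the following.

1. Every position $i$ in $(t,t+g]$ reads $u=u_{j+1}(t)$.
2. It reads the examples with positive indices $l=i-g,i-2g,\dots$, taking $h$ at a time. It accumulates $s_i=\sum_lx_l(y_l-x_l^\top u)$ and forms $u+\eta(gs_i-\lambda u)$.
3. Every position averages these vectors over the last complete block that it can see. If there is none, it takes zero.

The positions of a complete block together read each of the first $t$ examples exactly once. Therefore

$$u_j(i)=G_t\big(u_{j+1}(t)\big),\qquad t=\max\{0,(\lfloor i/g\rfloor-1)g\},\qquad i-t<2g.$$

The output at position $i$ is $x_{i+1}^\top u_1(i)$.

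In step 2, each position reads at most $hL_j$ examples, which takes $O(L_j)$ rounds. Since $\sum_jL_j\le3J$, the program has $O(J)$ rounds. It uses $O(hd)$ working registers and $O(hJ)=O(d)$ stored constants. For large $C_1$, Lemma 1 fits it into size $(L,H)$.

**The error.** Let $\Omega_i$ be the event that $\|X_i\|_{\rm op}^2\le C_0$, that $\|Y_i\|^2\le C_0d$, and, if $\sigma=0$, that $X_iX_i^\top\succeq c_0I$. These events decrease with $i$. For suitable constants, standard Gaussian singular value bounds give $\Pr(\Omega_n^c)\le Ce^{-cd}$.

Take $\eta=1/(C_0+\lambda)$. We have

$$G_t(u)-w_t=\big(I-\eta(X_t^\top X_t+\lambda I)\big)(u-w_t).$$

On $\Omega_t$ the matrix on the right has norm at most one. On the row space of $X_t$ its norm is at most a constant $\rho<1$. That row space contains $w_t$ and, by induction, every $u_j(t)$.

Let $E_j^2=\max_i\mathbb E[\|u_j(i)-w_i\|^2\mathbf 1_{\Omega_i}]$. By (2),

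$$E_j\le\rho E_{j+1}+\sqrt{2g_j},\qquad E_{J+1}\le\sqrt d.$$

Since $g_j\le Cj^2d/(hJ)$ and $\sum_jj\rho^{j-1}<\infty$,

$$E_1^2/d\le C\big(\rho^{2J}+1/(hJ)\big).$$

The query $x_{i+1}$ is independent of the first $i$ examples. So this bounds the mean squared prediction error on $\Omega_i$.

**Rounding and clipping.** On $\Omega_n\cap\{\|x_{n+1}\|\le2\}$, all registers are bounded by $d^{O(1)}$. Rounding and a sufficiently accurate use of Lemma 1 perturb each stage by at most $d^{O(1)}2^{-p}$. The maps $G_t$ are nonexpansive, so these errors add. Taking $p=C\log d$ makes their total at most $1/d$.

Clip at $\Lambda=d$. On the event above the target is $O(\sqrt d)$, so clipping cannot increase the error. The target has bounded fourth moment, so the complementary event contributes at most $Cd^2e^{-cd}$. Both extra errors are $O(1/d)\le O(d/(LH))$. $\square$

## C Theorem 3

We show that a third derivative of the transformer has small rank. We then find matrix multiplication in the same derivative of ridge regression.

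### C.1 Third derivatives of a positional transformer

Call $\varphi(s)$ a **gate** if $\varphi$ is a smooth function of one variable and $s$ is an affine combination of inputs and earlier gates. Positional attention is linear. Layer normalization needs at most $H$ squares, one inverse square root, and $H$ products, and each product is a difference of two squares. So (1) uses at most $5H$ gates per token. The network is smooth on the open set where all normalizing variances are positive. This set has full measure whenever the SPD is defined.

**Lemma 2.** *Expand a network of gates around a point where it is smooth. Let $\ell_k$ be the linear term of the argument of gate $k$. The cubic term of any affine combination of gates has the form $\sum_k\ell_k^2m_k$, with each $m_k$ linear.*

*Proof.* We also prove by induction that quadratic terms lie in the span of the $\ell_k^2$. Suppose a gate's argument has linear, quadratic and cubic terms $\ell$, $Q$ and $K$. The gate then has quadratic term $\varphi'Q+\varphi''\ell^2/2$ and cubic term $\varphi'K+\varphi''\ell Q+\varphi'''\ell^3/6$. Both have the required form. $\square$

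In directions $A,B,C$, the third derivative of $\ell^2m$ is

$$2\big[\ell(A)\ell(B)m(C)+\ell(A)m(B)\ell(C)+m(A)\ell(B)\ell(C)\big].\tag{7}$$

Each gate therefore contributes rank at most three. It contributes nothing if $\ell$ vanishes on all the directions $B$ and $C$.

### C.2 Passing to the limit

**Lemma 3.** *Let $F$ be a sum of ridge predictions at specified positions. Let $F_\nu$ be the corresponding sums for transformers of a fixed size with total SPD tending to zero. Along a subsequence, $D^3F_\nu\to D^3F$ almost everywhere.*

*Proof.* Prompts have a positive density, so $F_\nu-F\to0$ in Lebesgue measure on every box. Pass to a subsequence with fixed matrix shapes, and count the attention weights among the parameters.

The difference $F_\nu-F$ and its partial derivatives are definable, jointly in the parameters and the prompt, in the real field with the error function. This structure is o-minimal (Wilkie, 1999). Consequently, the sets in a definable family of subsets of a line have a uniformly bounded number of connected components.

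Suppose a partial derivative $f_\nu$ of $F_\nu-F$, possibly of order zero, tends to zero in measure. Fix a coordinate $j$ and $\delta>0$. On each line in direction $j$, the smooth points with $|\partial_jf_\nu|>\delta$ form at most $N$ intervals. Here $N$ is independent of $\nu$ and of the line. Within each interval, the set where $|f_\nu|\le\eta$ has length at most $2\eta/\delta$. On a unit box, Fubini's theorem gives

$$\operatorname{vol}\{|\partial_jf_\nu|>\delta\}\le\operatorname{vol}\{|f_\nu|>\eta\}+2N\eta/\delta.$$

Let $\nu\to\infty$ and then $\eta\to0$. This shows that $\partial_jf_\nu\to0$ in measure. Apply the argument three times and pass to an almost everywhere convergent subsequence. $\square$

### C.3 Prompts that multiply matrices

Choose orthogonal $q$-dimensional subspaces $U,V\subset\mathbb R^d$ and an orthonormal basis $u_1,\dots,u_q$ of $U$. Let $A$ have rows $a_1,\dots,a_q\in V$. Let $B$ have columns $b_1,\dots,b_k\in V$, and let $C$ have columns $c_1,\dots,c_k\in U$. An **episode** consists of the following $2q+3k$ examples:

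1. $(u_j+a_j,\,0)$ for $j=1,\dots,q$;
2. $(b_l,\,1),\ (c_l,\,0),\ (b_l,\,-1)$ for $l=1,\dots,k$;
3. $(u_j-a_j,\,0)$ for $j=1,\dots,q$.

Concatenate episodes with separate variables, and pad with zeros. The labels are fixed. The inputs equal a fixed array $x^0$ plus a linear function of the matrices, so we may regard $A,B,C$ as directions in prompt space.

Let $F$ be the sum of the ridge predictions at the places occupied by the $c_l$, viewed as a function of an arbitrary prompt. With the labels fixed, expand around zero inputs:

$$x_{i+1}^\top w_i=\lambda^{-1}x_{i+1}^\top X_i^\top Y_i-\lambda^{-2}x_{i+1}^\top X_i^\top X_iX_i^\top Y_i+\cdots.$$

Thus $F=F_2+F_4+\cdots$ is a convergent series of homogeneous polynomials of even degree in the inputs.

When the query is $c_l$, we have $X_i^\top Y_i=b_l$. An earlier input $x$ contributes $(c_l^\top x)(x^\top b_l)$ to $c_l^\top X_i^\top X_ib_l$. This vanishes for $x\in U$ and for $x\in V$. The contributions from parts 1 and 3 of each earlier episode cancel. Only part 1 of the current episode remains, so on these prompts

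$$F_4=-\lambda^{-2}\,\tau,\qquad\tau=\sum_{\text{episodes}}\operatorname{tr}(C^\top AB).$$

The quadratic $F_2$ has no third derivative. Hence

$$\lim_{t\to0}t^{-1}D^3F(tx^0)[A,B,C]=-\lambda^{-2}\tau.\tag{8}$$

Suppose at most $s$ gates can contribute to (7) in these directions. Then $D^3F_\nu[A,B,C]$ has rank at most $3s$ at every smooth point. By Lemma 3, $D^3F[A,B,C]$ has border rank at most $3s$ almost everywhere. The forms of border rank at most $3s$ make up a closed cone, and $F$ is smooth, so the bound holds everywhere. Equation (8) now gives $\underline R(\tau)\le3s$.

**Any mask.** Take $k=q$ and $N=\lfloor n/(5q)\rfloor\ge n/(10q)$ episodes. There are at most $5(2n+1)LH$ gates, so

$$15(2n+1)LH\ge Nq^\omega.$$

This is the first bound.

**Chunks of size $\Delta\le q$.** Take one episode, with $k=\Delta$. Gates in chunks before the one containing $b_1$ do not depend on $B$ or $C$. Gates in chunks after the one containing $c_k$ do not affect $F_\nu$. The remaining chunks contain at most $5\Delta$ positions, or $10\Delta$ tokens. Therefore

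$$150\,\Delta LH\ge\underline R\langle q,q,\Delta\rangle.$$

For $\Delta=1$ the right side is $q^2$. $\square$

## D Theorem 4

We spread fast matrix algorithms over many positions, in the spirit of Censor-Hillel et al. (2015). To respect the mask, we let larger computations finish later, an idea familiar from online multiplication (Fischer and Stockmeyer, 1974).

Let $G\in[d,2d)$ be a power of two. By subdividing chunks if necessary, assume $\Delta\le G/2$. Put

$$S=d^{\omega(a)-a+\varepsilon/2},\qquad R=\lceil\log d\rceil^6.$$

The notation $\tilde O$ hides powers of $\log d$. For large $d$, we have $S\ge\max\{d,d^2/\Delta\}$. Below, $g$ is a power of two with $\Delta\le g\le G$, and the $g$-block numbered $c$ consists of positions $(cg,(c+1)g]$.

### D.1 Circuits

Consider a matrix product with two dimensions $\tilde O(d)$ and one dimension $\tilde O(g)$. It splits into $\tilde O(g/\Delta)$ products with dimensions $d,d,\Delta$ in some order. It therefore has a circuit of size $\tilde O(gS)$ and depth $O(\log d)$.

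For inversion we use the theorem of Kaltofen and Pan (1991). For every $\delta>0$, there is a circuit with divisions, of size $O(r^{\omega+\delta})$ and depth $O(\log^2r)$, whose inputs are a real $r\times r$ matrix and some auxiliary constants. For each invertible matrix, generic constants avoid division by zero and produce the inverse. Since $\omega-1\le\omega(a)-a$, the size is $\tilde O(gS)$ when $r=\tilde O(g)$.

We will invert finitely many matrices, each positive definite for every prompt. Choose constants that work for all of them at the zero prompt. Represent intermediate values by numerator–denominator pairs, which removes divisions at constant cost. Each denominator is then a nonzero polynomial in the prompt, and so is nonzero almost surely.

**Lemma 4.** *Consider a division-free circuit of size $\tilde O(gS)$ and depth $O(\log^3d)$. Suppose its inputs and outputs are spread over a $g$-block, with $\tilde O(S)$ per position. If reads within blocks are unrestricted, a program with $R$ rounds and $\tilde O(S)$ registers evaluates it in all blocks at once. A causal program of the same size does so with the result for block $c$ appearing in block $c+R$.*

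*Proof.* Insert copy trees so that fan-in and fan-out are at most two. The depth becomes $O(\log^4d)$. Distribute the gates over the positions, $\tilde O(S)$ to each, and give every gate slots for its inputs and outputs. Pad the number of slots to a power of two.

In one step, every gate computes $c_1u+c_2v+c_3uv+c_4$ from its inputs $u,v$, using stored coefficients. Input gates emit their stored values. A fixed permutation of the slots then carries outputs to inputs. Repeating this step $O(\log^4d)$ times evaluates the circuit.

Any permutation of $2^r$ slots is a product of $2r-1$ stages, each of which swaps selected pairs of slots differing in one address bit (Beneš, 1964). A stage needs at most one read from a partner position, followed by multiplication with stored control bits. The total is $O(\log^5d)\le R$ rounds.

For the causal version, direct each partner read to the corresponding position of the previous block. In every round, also take over the working registers at the same offset of that block. The coefficients and control bits have period $g$, so the computation advances by one block per round. $\square$

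### D.2 The program

Define the summary $Z_t=(P_t,X_t^\top Y_t)$, where $P_t=(X_t^\top X_t+\lambda I)^{-1}$. For $g=G,G/2,\dots,2\Delta$ in turn, we establish the following invariant:

> Each complete $g$-block $c$ stores $Z_t$, spread evenly over its positions, for a fixed $t=t(c)$ with $0\le cg-t\le2Rg$.

**Starting at $g=G$.** Use the causal form of Lemma 4 to compute each block's sums of $x_ix_i^\top$ and $y_ix_i$. This needs no division. Blocks too early to receive a result take zero. A read over equal offsets in all blocks so far, multiplied by their number, gives prefix sums. Apply Lemma 4 again to invert, and give the first $R$ blocks the constant $Z_0$. Block $c$ now stores $Z_t$ with $t=\max\{0,(c-2R+1)G\}$.

**Passing from $2g$ to $g$.** The $g$-block $c$ copies the summary $Z_t$ from the last complete $2g$-block before it, using two reads per position. If there is no such block, it uses $Z_0$. By the invariant, $0\le cg-t\le(4R+3)g$.

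The block also reads the examples of the preceding $4R+3$ blocks, and replaces those with index at most $t$ by zero. This takes $O(Rd)$ registers per position. Let $U$ be the resulting matrix of inputs. The Woodbury identity gives

$$P_{cg}=P_t-P_tU^\top(I+UP_tU^\top)^{-1}UP_t .$$

By Section D.1, a circuit satisfying the hypothesis of Lemma 4 computes $Z_{cg}$. For $g>\Delta$, evaluate it causally and give the first $R$ blocks $Z_0$. This restores the invariant. For $g=\Delta$, evaluate it within the chunk, with no delay.

**Predicting within a chunk.** Each chunk $(t,t+\Delta]$ now holds $Z_t$. Let $U$ have rows $x_{t+1},\dots,x_{t+\Delta+1}$. Given these inputs and the first $t$ examples, their labels are Gaussian with mean $Uw_t$ and covariance $\lambda(I+UP_tU^\top)$. The required predictions are the conditional means of each label given its predecessors.

Compute these means recursively. Split the labels into two halves, and condition the second half on the first by one inversion and a Schur complement. Then treat both halves in parallel. The last label is never used. The circuit has size $\tilde O(\Delta S)$ and depth $O(\log^3d)$, so Lemma 4 evaluates it within the chunk. For $\Delta=1$, all work within a chunk occurs at a single token, and the program is causal.

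**Size and accuracy.** The program has $O(R\log d)$ rounds and $\tilde O(S)$ registers. Each prediction is a quotient $u/v=uv/v^2$, with $v^2>0$ almost surely. Ridge predictions are square integrable, so clipping at a large $\Lambda$ changes them arbitrarily little in $L^2$. For that $\Lambda$, apply Lemma 1 on a compact set of probability sufficiently close to one. This makes the total SPD arbitrarily small at a fixed size. $\square$

## E Lemma 1

The use of GeLU for products and of layer normalization for division follows Akyürek et al. (2023). Registers live at the tokens $x_{i+1}$. A first layer copies $x_i$ and $y_i$ there, using the reads described next.

**Reads.** Store $\mathrm{key}(j)$, $\mathrm{key}(j)^2$ and $\mathrm{query}(i)$ in coordinates that no layer overwrites. Give unused tokens a key that matches no query. Use the score

$$N\big(2\,\mathrm{query}(i)\,\mathrm{key}(j)-\mathrm{key}(j)^2\big).$$

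It is independent of the prompt. As $N\to\infty$, its softmax converges to the uniform distribution on the visible matching tokens. The head writes into scratch coordinates, which the feed-forward step then clears.

**Passing through layer normalization.** Reserve three constant coordinates holding $N_1$, $-N_1$ and $0$. Let $H'$ be the dimension of the state. On bounded register values, the standard deviation of the state is $N_1\sqrt{2/H'}\,(1+o(1))$ as $N_1\to\infty$. Subtracting the normalized zero coordinate cancels the mean. Rescaling then recovers every register to any accuracy.

**Arithmetic.** We have $\mathrm{GeLU}(s)-\mathrm{GeLU}(-s)=s$. Uniformly for bounded $s$, we also have

$$\mathrm{GeLU}(\delta s)+\mathrm{GeLU}(-\delta s)=\sqrt{2/\pi}\,\delta^2s^2+O(\delta^4).$$

A product is a difference of two squares. So $O(H)$ units add the desired change of registers to the residual stream, to any accuracy. Rounds are continuous, and hence these approximations compose on compact sets.

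**Output.** Write $N_2v$ and $-N_2v$ into two spare coordinates, with $N_2\gg N_1$. The next normalization divides by $N_2v\sqrt{2/H'}\,(1+o(1))$. A linear function $s$ of the normalized state therefore approximates $u/v$. Into an unused output coordinate, write

$$\frac{\mathrm{GeLU}(N_3(s+\Lambda))-\mathrm{GeLU}(N_3(s-\Lambda))}{N_3}-\Lambda .$$

GeLU differs from ReLU by a bounded amount. As $N_3\to\infty$, this expression therefore converges to $s$ clipped to $[-\Lambda,\Lambda]$, uniformly over all real $s$. This proves both the approximation and the global bound. $\square$
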